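# Conditioning Plausibility Measures: Four Laws of Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a plausibility measure extends to a conditional plausibility measure whose values can be added and multiplied as probabilities can. Friedman and Halpern state that an associative addition is enough. A space with four worlds shows that it is not. We prove that the extension exists if and only if the addition of plausibilities can be continued so as to obey four laws. None of the laws mentions multiplication, and none can be omitted. When the extension exists, its values can be taken in an ordered semifield, with conditioning given by division, and there is a minimal choice. For finitely many values, existence is decidable in polynomial time. These results rest on a characterization of the ordered monoids that embed in ordered semifields. We also answer a question of Friedman and Halpern by showing that addition need not be associative in Fine's theory of comparative probability.

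## 1 INTRODUCTION

An agent who is uncertain about the world must be able to take new evidence into account. In probability theory she does so by dividing one probability by another, and the laws of arithmetic then let her reason by cases. An agent who can only compare the likelihood of events has no such arithmetic to start with. It is natural to ask whether one can be built for her.

*Plausibility measures* [Friedman and Halpern 1995], which take values in an arbitrary partial order, are a good setting for this question. The central construction of that paper, its Theorem 3.8, is stated there without proof. It asserts that every plausibility measure has a conditional extension with a well-behaved multiplication. It further asserts that if the measure has an associative addition, then so does the extension, and multiplication distributes over it. Halpern [2001] obtained distributive conditional extensions for probability measures, sets of probability measures, ranking functions and possibility measures. We know of no description of all the measures that have one.

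As we shall see, the assertion about distributivity is false. A distributive multiplication leaves traces on the addition, some of them unexpected. Our main result is a complete list of these traces. It replaces the hypothesis of Theorem 3.8 by one that is necessary and sufficient, for finite and infinite spaces alike. It also strengthens the conclusion, since the values now lie in a semifield, and it comes with a polynomial-time test.

Section 2 gives the definitions and the counterexample. Section 3 states and proves the characterization, and compares it with earlier work. Section 4 treats elicited comparisons, unrestricted distributivity and Fine's framework. Section 5 notes what is left open.

## 2 PLAUSIBILITY MEASURES

A *plausibility space* is a triple $S=(W,D,\mathrm{Pl})$. Here $D$ is a partial order with least element $\bot$ and greatest element $\top\ne\bot$, and $\mathrm{Pl}:2^W\to D$ is monotonic, with $\mathrm{Pl}(\emptyset)=\bot$ and $\mathrm{Pl}(W)=\top$. An operation $\oplus$ *determines decomposition* if $\mathrm{Pl}(A\cup B)=\mathrm{Pl}(A)\oplus\mathrm{Pl}(B)$ for disjoint $A$ and $B$.

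The next definition collects the properties promised by Theorem 3.8 of Friedman and Halpern.

**Definition 2.1:** An *arithmetic extension* of $S$ consists of a partial order $D_0$ extending $D$, with the same $\bot$ and $\top$, a $D_0$-valued plausibility measure $\mathrm{Pl}(\cdot|B)$ for each $B$ with $\mathrm{Pl}(B)\neq\bot$, and total operations $\oplus,\otimes$ on $D_0$. We require $\mathrm{Pl}(\cdot|W)=\mathrm{Pl}$ and the following.

**X1.** Both operations are commutative, associative and monotonic. Moreover, $d\oplus\bot=d$, $d\oplus\top=\top$, $d\otimes\bot=\bot$ and $d\otimes\top=d$.

**X2.** If $a\otimes c\le b\otimes c$ and $c\ne\bot$, then $a\le b$.

**X3.** $\mathrm{Pl}(A\cup B|C)=\mathrm{Pl}(A|C)\oplus\mathrm{Pl}(B|C)$ for disjoint $A,B$, and $\mathrm{Pl}(A\cap B|C)=\mathrm{Pl}(A|B\cap C)\otimes\mathrm{Pl}(B|C)$ when $\mathrm{Pl}(B\cap C)\ne\bot$.

**X4.** $c\otimes(a\oplus b)=(c\otimes a)\oplus(c\otimes b)$ for all $c$, provided that $a\oplus b<\top$, or that $a=\mathrm{Pl}(A|C)$ and $b=\mathrm{Pl}(B|C)$ with $A,B$ disjoint. ∎

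X2 is what Friedman and Halpern call *invertibility*. Their coherence condition C1 follows from X2 and X3. The proviso in X4 excuses sums that overflow $\top$. Probability needs such a proviso, since there $a\oplus b=\min(a+b,1)$. We settle the case of unrestricted distributivity in Section 4.2.

An associative addition does not guarantee an extension.

**Example 2.2:** Let $W$ have four worlds, and let $\mathrm{Pl}(A)=\min(|A|/2,1)$. Decomposition is determined by $\min(a+b,1)$, which is associative. In any extension, two disjoint pairs of worlds give $1\oplus1=1$, and two single worlds give $\frac12\oplus\frac12=1$. Distributivity would yield
$$\tfrac12=\tfrac12\otimes(1\oplus1)=\tfrac12\oplus\tfrac12=1.$$
Each operation here is applied to arguments that arise from events. So even the weak distributive law Alg3 of [Halpern 2001] fails. The example does not affect the first assertion of Theorem 3.8, which concerns $\otimes$ alone. ∎

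## 3 ALGEBRAIC PROPERTIES

### 3.1 FOUR LAWS OF ADDITION

It is convenient to let sums exceed $\top$. An *ordered monoid* is a commutative monoid $(M,+,0)$ with a partial order in which $0$ is least and $+$ is monotonic. An *ordered semifield* is an ordered monoid with a commutative, monotonic multiplication that distributes over $+$, has $0x=0$, and makes the nonzero elements a group. An *embedding* of ordered monoids preserves $0$ and $+$, and both preserves and reflects the order.

We say that Pl is *additive in* $M$ if $D$ can be identified with a subset of $M$, with the induced order, so that $\bot=0$ and $+$ determines decomposition.

Consider the following properties of an ordered monoid, where $n$ ranges over the positive integers.

**L1.** If $nx\le ny$, then $x\le y$.

**L2.** If $2z\le z$ for some $z\ne0$, then $2y\le y$ for all $y$.

**L3.** Let $i,j\in\{0,1\}$. If $x+iz\le z+iz$ and $z+jz\le y+jz$, then $x+u\le y+u$, where $u=jx+iy$.

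**L4.** If $x\le ny$, $\ x\le y+nz$, $\ x+z+u\le y+u$ and $2u\le u+ny$, then $x\le y$.

L2 says that if doubling fails to increase one nonzero value, then it increases none. L3 is a form of transitivity: comparisons that hold in the presence of $z$ can be combined into one that does not mention $z$. L4 lets us cancel $u$, provided that $y$ limits the size of $u$ and there is slack $z$ comparable to the possible excess of $x$ over $y$. For instance, it implies that if $b+c=b$ and $b\le a$, then $a+c=a$ (take $x=a+c$, $y=a$, $z=c$, $u=b$, $n=2$).

All four laws hold if addition is idempotent. If summands can be cancelled from inequalities, then L2–L4 hold automatically.

Our main result says that these laws are exactly what is needed.

**Theorem 3.1:** *For every plausibility space $S=(W,D,\mathrm{Pl})$, the following are equivalent:*

*(a) $S$ has an arithmetic extension;*

*(b) Pl is additive in an ordered monoid satisfying L1–L4;*

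*(c) Pl is additive in an ordered semifield, with $\top=1$.*

*When they hold, there is an arithmetic extension whose domain is the interval $[0,1]$ of an ordered semifield, with $\mathrm{Pl}(A|B)=\mathrm{Pl}(A\cap B)/\mathrm{Pl}(B)$. It can be chosen minimal, in that $\mathrm{Pl}(A|B)\le\mathrm{Pl}(A'|B')$ holds in it only if this holds in every arithmetic extension.*

*For finite $D$, the conditions are decidable in polynomial time, given the order on $D$ and the triples $(\mathrm{Pl}(A),\mathrm{Pl}(B),\mathrm{Pl}(A\cup B))$ for disjoint $A,B$.*

The heart of the matter is purely algebraic.

**Theorem 3.2:** *An ordered monoid embeds in the additive monoid of an ordered semifield if and only if it satisfies L1–L4.*

We prove both theorems in Section 3.4. One direction of Theorem 3.2 is a calculation. It uses the observation, immediate by induction on $k$, that
$$a+u\le b+u\quad\text{implies}\quad ka+u\le kb+u. \tag{1}$$

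**Lemma 3.3:** *Every ordered semifield satisfies L1–L4.*

**Proof:** For L1, divide by $n\cdot1$, which is nonzero because it is at least $1$. For L2, multiply by $y/z$.

In L3, if $z=0$ then $x=0$ and the conclusion is clear. Otherwise we can divide by $z$ in
$$z(x+u)=x(z+jz)+iyz\ \le\ xy+jxz+iyz=jxz+y(x+iz)\ \le\ z(y+u).$$

In L4, if $y=0$ then $x=0$. Otherwise, dividing by $y$, we may assume that $y=1$. By (1), the last two hypotheses give
$$2n^2(x+z)+u\le2n^2+u\qquad\text{and}\qquad 2nu\le2n^2+u.$$
Let $p=2n^2+u+uz$. Using the first two hypotheses and then these inequalities,
$$px\ \le\ 2n^2x+u(1+nz)+nuz\ \le\ 2n^2(x+z)+u+uz\ \le\ p.$$
Hence $x\le1$. ∎

No law can be dropped from either theorem.

**Example 3.4:** Each of the following monoids violates just one law.

- *L1.* Take $\{0,2,3,4,\dots\}$, with $x\le y$ if $y-x$ is in the set. Then $4\le6$ but $2\not\le3$. Summands can be cancelled, so L2–L4 hold.

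- *L2.* Insert $\epsilon$ into $\mathbb N$ between $0$ and $1$, with $\epsilon+\epsilon=\epsilon$ and $\epsilon+m=m$ for $m\ge1$. Collapsing $\epsilon$ to $0$ shows that another law could fail only at $(x,y)=(\epsilon,0)$. There the hypotheses fail, except those of L3 with $j=1$, whose conclusion holds.

- *L3.* Take $(0,0)$ and all $(m,k)$ with $m\ge1$ and $k\in\mathbb N\cup\{\infty\}$, added componentwise and ordered lexicographically. L3 fails for $i=j=1$, $x=(1,1)$, $y=(1,0)$, $z=(1,\infty)$. L1 and L2 are clear. In L4, either $z=0$, or $x$ has a smaller first coordinate than $y$.

- *L4.* Take the monoid generated by $y=(1,0)$, $z=(0,1)$ and $u=(\sqrt2,\infty)$, again ordered lexicographically. L4 fails for $x=y+z$ and $n=2$. L1 and L2 are clear. L3 needs checking only when its three elements have equal first coordinates. Then they are either all equal, or all have finite second coordinates and we can cancel.

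Each violation involves finitely many sums. Take a finite set of worlds weighted by elements of the monoid, with enough repetitions to realize these sums, and let $\mathrm{Pl}(A)$ be the total weight of $A$. This measure is additive in a monoid satisfying three of the laws. Every monoid in which it is additive violates the fourth. ∎

### 3.2 DERIVATIONS

To construct a semifield, we treat plausibility values as variables and see which inequalities are forced.

Fix a nonempty set $V$ of variables. A *form* is a finite linear combination of variables with nonnegative rational coefficients. Its *support* is the set of variables that occur in it. A *rule* is a pair $t=(\alpha_t,\beta_t)$ of forms with $\beta_t\neq0$, to be read as $\alpha_t\le\beta_t$. A set $T$ of rules is *full* if it contains $(0,v)$ for every $v\in V$.

*Polynomials* have nonnegative rational coefficients and may have negative exponents. A *term* is a positive multiple of a monomial. A *step* replaces $P+q\alpha_t$ by $P+q\beta_t$, where $P$ is a polynomial, $q$ is a term and $t\in T$. We write $P\vdash_TQ$ if, for some polynomial $p\ne0$, finitely many steps lead from $pP$ to $pQ$.

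**Lemma 3.5:** *If $T$ is full, there is an ordered semifield $K(T)$ in which polynomials have values, nonzero polynomials have nonzero values, and $P\le Q$ if and only if $P\vdash_TQ$. If the variables are given nonzero values satisfying $T$ in any ordered semifield, then $P\vdash_TQ$ implies $P\le Q$ there.*

**Proof:** A sequence of steps can be multiplied by a polynomial, one term at a time, and a polynomial can be added to it. So $\vdash_T$ is a preorder compatible with sums and products. By definition, nonzero factors can be cancelled. Fullness gives $0\vdash_TP$. Since no $\beta_t$ is zero, $P\vdash_T0$ only if $P=0$.

Preorder the fractions with nonzero denominator by putting $P/Q\le P'/Q'$ if $PQ'\vdash_TP'Q$, and identify equivalent fractions. This gives $K(T)$. For the last claim, evaluate the steps and divide by the value of $p$. ∎

The difficulty is that nothing bounds the degree of $p$. We deal with it by eliminating variables.

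For $U\subseteq V$, let $a^U$ be the form $a$ with all variables outside $U$ set to zero. Let $T^U$ consist of the pairs $(\alpha_t^U,\beta_t^U)$ with $\beta_t^U\ne0$, and let $T-U$ consist of the rules that contain no variable of $U$. To *delete* $U$ is to pass to the variables $V\setminus U$ and the rules $T-U$. Call $U$ a *trap* if $\alpha_t^U\ne0$ implies $\beta_t^U\ne0$ for all $t\in T$.

**Lemma 3.6:** *Let $U$ be a trap, let $T'=T^U\cup(T-U)$, and let $x,y$ be nonzero forms with $x\vdash_Ty$.*

*(a) If $x^U\ne0$, then $y^U\neq0$ and $x^U\vdash_{T'}y^U$.*

*(b) If $x^U=y^U=0$, then $x\vdash_{T'}y$.*

**Proof:** Let $\deg$ denote total degree in the variables of $U$, with $\deg0=-\infty$. Coefficients are nonnegative, so the degree of a sum is the maximum of the degrees. Since $\deg\alpha_t\le\deg\beta_t$, steps never lower the degree. Thus $\deg x\le\deg y$. In both (a) and (b) it follows that $\deg x=\deg y$, so all polynomials on the way from $px$ to $py$ have the same degree $k$.

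Keep only their parts of degree $k$. A step with $\deg(q\beta_t)<k$ disappears. A step with $\deg(q\beta_t)=k$ becomes a step by $(\alpha_t^U,\beta_t^U)$ if $\beta_t^U\ne0$. Otherwise $t\in T-U$ and the step is unchanged. The top part of a product is the product of the top parts, so we obtain the required derivation. ∎

The *backward closure* of $y$ is the least set that contains $\operatorname{supp}y$, and contains $\operatorname{supp}\alpha_t$ whenever it contains $\operatorname{supp}\beta_t$. The *forward closure* is defined with $\alpha_t$ and $\beta_t$ exchanged. The complement of a backward closure is a trap. So by Lemma 3.6(a),
$$x\vdash_Ty\quad\text{implies that }\operatorname{supp}x\text{ lies in the backward closure of }y. \tag{2}$$

Until the end of Section 3.3, $V$ and $T$ are finite. Put $\Delta_t=\beta_t-\alpha_t$. A *weighting* is a vector $\nu\in\mathbb Q_{\ge0}^V$, viewed as a linear functional. It is *monotone* if $\nu(\Delta_t)\ge0$ for all $t\in T$, and *conserved* if $\nu(\Delta_t)=0$ for all $t\in T$. The support of a monotone weighting is a trap.

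**Lemma 3.7:** *Let $x,y$ be nonzero forms with $x\vdash_Ty$, and let $\nu$ be a monotone weighting with $\nu(x)=\nu(y)=0$. If $T$ is full or $\nu$ is conserved, then $x\vdash y$ still holds after deleting the support of $\nu$.*

**Proof:** Let $U$ be the support. Take the derivation given by Lemma 3.6(b), and substitute $\nu(v)$ for each $v\in U$. The multiplier remains nonzero, and steps by $T-U$ remain steps. A step by a rule of $T^U$ now adds $\nu(\Delta_t)$ times a term. If $\nu$ is conserved, this does nothing. If $T$ is full, any term can be added using a rule $(0,v)$ with $v\in\operatorname{supp}y$. ∎

Call a full set $T$ *regular* if, for every nonempty $Z\subseteq V$, the rules that involve only variables of $Z$ have a nonzero monotone weighting on $Z$. Deletion preserves both fullness and regularity.

**Lemma 3.8:** *Let $T$ be regular, let $x,y$ be nonzero forms with $x\vdash_Ty$, and let $\nu$ be a monotone weighting with support $U$ and $\nu(x)>0$. Then $x^U\vdash_{T^U}y^U$ over the variables $U$, and $\nu(x)\le\nu(y)$.*

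**Proof:** By Lemma 3.6(a), $x^U\vdash y^U$ using the full set $T^U\cup(T-U)$. No rule of this set mixes variables of $U$ with other variables.

Suppose a nonempty set $Z$ of variables outside $U$ remains. Regularity gives a nonzero monotone weighting on $Z$. Extended by zero, it is monotone for all the remaining rules and vanishes on $x^U$ and $y^U$. By Lemma 3.7 we may delete its support. Repeating this leaves only $U$ and $T^U$.

Finally, evaluate the resulting derivation at the point $\nu$, whose coordinates in $U$ are positive. No step lowers the value, so $\nu(x)\le\nu(y)$. ∎

### 3.3 A TEST FOR DERIVABILITY

Let $\operatorname{cone}(T)$ be the set of nonnegative rational combinations of the $\Delta_t$. We use Farkas' lemma in the following form [Schrijver 1986]: a rational vector lies in the cone generated by finitely many rational vectors if and only if every rational linear functional that is nonnegative on them is nonnegative on it. If $T$ is full, the functionals that are nonnegative on $\operatorname{cone}(T)$ are exactly the monotone weightings.

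The following test takes a full set $T$ and nonzero forms $x,y$. At each stage, $V,T,x,y$ denote the current data.

1. Reject if $\operatorname{supp}x$ is not in the backward closure of $y$.

2. Accept if $T$ is not regular.

3. While there is a nonzero monotone weighting $\nu$ with $\nu(y)=0$: reject if $\nu(x)>0$, and otherwise delete the support of $\nu$.

4. Reject if $y-x\notin\operatorname{cone}(T)$. Among the monotone weightings with $\mu(x)=\mu(y)$, choose one, $\mu$, with the largest support $U$. (These weightings are closed under sums.) Accept if $U=\emptyset$. Otherwise replace $V,T,x,y$ by $U,T^U,x^U,y^U$.

5. Repeat the following until nothing changes.
   - (a) Reject if $y-x\notin\operatorname{cone}(T)$. Otherwise discard each rule whose coefficient is zero in every nonnegative representation $y-x=\sum_t\lambda_t\Delta_t$.
   - (b) If there is a nonzero conserved weighting $\nu$ with $\nu(y)=0$, delete its support.

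6. Accept if $\operatorname{supp}x$ is in the backward closure of $y$ and $\operatorname{supp}y$ is in the forward closure of $x$. Otherwise reject.

Two remarks are in order. After Stage 3, a nonzero $\mu$ has $\mu(y)>0$, so $x^U$ and $y^U$ in Stage 4 are nonzero. In Stage 5(b) we also have $\nu(x)=0$, since $y-x\in\operatorname{cone}(T)$.

Call a preorder on forms *linear* if it is preserved by adding a form to both sides and by multiplying by a positive rational. Call it *lawful* if it also satisfies L2–L4.

**Theorem 3.9:** *For a finite full set $T$ and nonzero forms $x,y$, the following are equivalent:*

*(i) $x\vdash_Ty$;*

*(ii) the test accepts;*

*(iii) $x\preceq y$ for every lawful preorder $\preceq$ containing $T$.*

*The test runs in polynomial time.*

**Proof:** By Lemmas 3.3 and 3.5, $\vdash_T$ is lawful. So (iii) implies (i).

**(i) implies (ii).** We show that the test never rejects, and that $x\vdash_Ty$ remains true of the current data.

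Stage 1 does not reject, by (2). If the test passes Stage 2, then $T$ is regular. In Stage 3, Lemma 3.6(a) rules out $\nu(x)>0$, and Lemma 3.7 justifies the deletion. In Stage 4, Lemma 3.8 gives $\nu(x)\le\nu(y)$ for every monotone $\nu$, so $y-x\in\operatorname{cone}(T)$. The same lemma justifies the replacement.

From now on, $\mu$ is positive on all current variables, is monotone, and has $\mu(x)=\mu(y)$. Take a derivation from $px$ to $py$ and evaluate it at $\mu$. The value never falls, and it is the same at both ends. So every rule used has $\mu(\Delta_t)=0$. Adding up the steps gives an identity
$$p\,(y-x)=\sum_{t\text{ used}}q_t\Delta_t,$$
where each $q_t$ is a nonzero polynomial. Take gradients at $\mu$. Since $y-x$ and these $\Delta_t$ vanish at $\mu$, we get
$$p(\mu)\,(y-x)=\sum_{t\text{ used}}q_t(\mu)\,\Delta_t.$$
The numbers $p(\mu)$ and $q_t(\mu)$ are positive. Thus Stage 5(a) does not reject, and it discards no rule that is used. Stage 5(b) is justified by Lemma 3.7.

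When Stage 5 ends, averaging representations gives
$$y-x=\sum_{t\in T}\lambda_t\Delta_t\quad\text{with every }\lambda_t>0. \tag{3}$$
Applying $\mu$ shows that $\mu(\alpha_t)=\mu(\beta_t)>0$ for all $t$. Hence the reversed pairs $(\beta_t,\alpha_t)$ are also rules, and they derive $y\vdash x$. Applying (2) in both directions shows that Stage 6 accepts.

**(ii) implies (iii).** We use two facts about any linear preorder $\preceq$.

**F1.** If $a+u\preceq b+u$ and $\operatorname{supp}u\subseteq\operatorname{supp}u'$, then $a+u'\preceq b+u'$.

Indeed, (1) gives $a+u/k\preceq b+u/k$, and $u'-u/k$ is a form for large $k$.

**F2.** If $\preceq$ contains $T$ and $b-a\in\operatorname{cone}(T)$, then $a+u\preceq b+u$ for every $u$ with support $V$.

Indeed, if $b-a=\sum\lambda_t\Delta_t$, this holds for $u=\sum\lambda_t\alpha_t$, and F1 applies.

Now let $\preceq$ be lawful and contain $T$. The variables $v$ such that $v\preceq ny$ for some $n$ include $\operatorname{supp}y$ and are closed backward. So passing Stage 1 gives
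$$x\preceq ny\quad\text{for all large }n. \tag{4}$$
Write $e_Z$ for the sum of the variables in $Z$.

Suppose the test accepts in Stage 2, with $Z$ witnessing irregularity. By Farkas' lemma, $-e_Z$ is in the cone of the rules within $Z$. By F2, $2e_Z\preceq e_Z$. Then L2 gives $2y\preceq y$, and (4) gives $x\preceq y$.

Suppose instead that the test passes Stage 3 and does not reject in Stage 4. Consider the data just before the replacement in Stage 4. No nonzero functional is nonnegative on both $\operatorname{cone}(T)$ and $-y$. By Farkas' lemma, $ny-e_V\in\operatorname{cone}(T)$ for all large $n$. By F2,
$$2e_V\preceq e_V+ny. \tag{5}$$
A functional that is nonnegative on $\operatorname{cone}(T)$ and on $x-y$ is a monotone weighting with equal values on $x$ and $y$, because $y-x\in\operatorname{cone}(T)$. It therefore vanishes outside $U$. By Farkas' lemma, $c(y-x)-e_{V\setminus U}\in\operatorname{cone}(T)$ for some $c\ge0$, and we may increase $c$ so that $c>0$. With $\zeta=e_{V\setminus U}/c$, F2 gives
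$$x+\zeta+e_V\preceq y+e_V. \tag{6}$$

Write $a\preceq'b$ if $a\preceq b+n\zeta$ for some $n$. By (4), (5), (6) and L4, it suffices to prove that $x\preceq'y$.

The preorder $\preceq'$ is linear, and it makes every form $a$ over $V$ equivalent to $a^U$. If $U=\emptyset$, we are done. Otherwise $\preceq'$ contains $T^U$, and it suffices to prove that $x^U\preceq'y^U$.

Moreover, $\preceq'$ satisfies L3. For suppose that
$$a+ic\preceq c+ic+w\quad\text{and}\quad c+jc\preceq b+jc+w,$$
where $a,b,c$ are forms and $w=n\zeta$. Then L3 for $\preceq$ applies with $a$, $b+2w$, $c+w$ in the roles of $x,y,z$. It gives $a+ja+ib\preceq'b+ja+ib$.

We now pass to the data at Stage 6, so that $x,y$ denote the former $x^U,y^U$, and (3) holds. No nonzero conserved weighting vanishes on $y$. By Farkas' lemma, the variables, the vectors $\pm\Delta_t$ and $-y$ together generate $\mathbb Q^V$ as a cone. Expressing $-e_V$ in terms of them, we find a vector $s$ in the span of the $\Delta_t$ that is strictly positive outside $\operatorname{supp}y$.

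Say that $b$ is *ahead of* $a$ if $b-a$ is a combination of all the $\Delta_t$ with strictly positive coefficients. We claim that if $b$ is ahead of $a$ and $\operatorname{supp}y\subseteq\operatorname{supp}(a+b)$, then
$$a+(a+b)\preceq'b+(a+b). \tag{7}$$
For small rational $\varepsilon>0$, the vector $c=(a+b)/2+\varepsilon s$ is a form with support $V$, and both $c-a$ and $b-c$ lie in $\operatorname{cone}(T)$. By F2, $a+c\preceq'2c\preceq'b+c$. Now L3 with $i=j=1$ gives (7).

If $\operatorname{supp}\alpha_t\subseteq\operatorname{supp}a$ and $\delta>0$ is small, then $a+\delta\Delta_t$ is a form with support $\operatorname{supp}a\cup\operatorname{supp}\beta_t$, and $a\preceq'a+\delta\Delta_t$. Start at $x$ and make finitely many such moves, small enough that the total amount of each $\Delta_t$ stays below $\lambda_t$. We reach a form $x'$ whose support is the forward closure of $x$, with $x\preceq'x'$ and $y$ ahead of $x'$. Working backward from $y$ in the same way, we reach $y'\preceq'y$, ahead of $x$, whose support is the backward closure of $y$.

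Since Stage 6 accepts, the supports of $x'$ and $y'$ both contain $\operatorname{supp}(x+y)$. So (7) and F1 give
$$2x'\preceq'y+x'\qquad\text{and}\qquad x+y'\preceq'2y'.$$
L3 with $(i,j)=(0,1)$ and $z=x'$ yields $2x\preceq'x+y$. L3 with $(i,j)=(1,0)$ and $z=y'$ yields $x+y\preceq'2y$. Hence $x\preceq'y$, as required.

**Running time.** To test regularity, work on a copy of the data and repeatedly delete the support of a nonzero monotone weighting. If this gets stuck on a nonempty set of variables, that set witnesses irregularity. If it exhausts $V$, then for any nonempty $Z$, the first weighting whose support meets $Z$ restricts to the required weighting on $Z$.

Every other stage computes closures or solves polynomially many linear programs, and each pass through a loop that changes the data removes a rule or a variable. The programs use only the original coefficients. Since linear programming takes polynomial time [Schrijver 1986], so does the test. ∎

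### 3.4 CONDITIONAL PLAUSIBILITY

We can now prove the two theorems of Section 3.1.

**Proof of Theorem 3.2:** Necessity is Lemma 3.3. Conversely, let $M\ne\{0\}$ satisfy L1–L4, and take $V=M\setminus\{0\}$. For forms $a,b$, put $a\preceq b$ if $ka\le kb$ when evaluated in $M$, where $k$ is a positive integer that clears denominators. By L1, the choice of $k$ does not matter. Clearing denominators in L2–L4 shows that $\preceq$ is lawful.

Let $T$ consist of all $(a,b)$ with $a\preceq b$ and $b\ne0$. Map $M$ to $K(T)$ by sending $0$ to $0$ and each other element to its variable. This map preserves sums and order. Suppose that $a\vdash_Tb$ for variables $a,b$. The derivation uses finitely many variables and rules, and we may add the rules $(0,v)$ for these variables. Theorem 3.9 then gives $a\preceq b$. Also, no variable has value $0$. So the map reflects the order. ∎

**Proof of Theorem 3.1:** Conditions (b) and (c) are equivalent by Theorem 3.2, since we can divide all values by the value of $\top$.

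Assume (c). Let $D_0$ be the interval $[0,1]$ of the semifield, let $\otimes$ be multiplication, and let $\mathrm{Pl}(A|B)=\mathrm{Pl}(A\cap B)/\mathrm{Pl}(B)$. Put $a\oplus b=a+b$ if $a+b\le1$, and $a\oplus b=1$ otherwise. This operation is monotonic. It is associative, because both bracketings of $a,b,c$ give $a+b+c$ if this is at most $1$, and give $1$ otherwise. In both cases of X4 we have $a+b\le1$, so distributivity holds. The remaining requirements are immediate. This proves (a).

Now assume (a), and fix an arithmetic extension with domain $D_0$. Take $V=D\setminus\{\bot\}$, and read $\bot$ as the form $0$. Let $T_S$ consist of

- the rules $(d,d')$ for $d\le d'$ in $D$ with $d'\ne\bot$, and
- the rule $(\mathrm{Pl}(A)+\mathrm{Pl}(B),\ \mathrm{Pl}(A\cup B))$ and its reverse, for disjoint $A,B$ with $\mathrm{Pl}(A\cup B)\ne\bot$.

The reversed pairs are rules because $\bot\oplus\bot=\bot$. The set $T_S$ is full. To obtain (c) with the semifield $K(T_S)$, it suffices to show that, for variables $d,d'$,
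$$d\vdash_{T_S}d'\quad\text{implies}\quad d\le d'. \tag{8}$$

If Pl takes only the values $\bot$ and $\top$, then $\{d\in V:d\le d'\}$ is closed backward, and (8) follows from (2). In this case every arithmetic extension has $\mathrm{Pl}(A|B)=\mathrm{Pl}(A\cap B)$, so minimality is trivial.

Otherwise, choose $A$ such that $a=\mathrm{Pl}(A)$ lies strictly between $\bot$ and $\top$, and let $b=\mathrm{Pl}(\overline A)$. Then $b\ne\bot$, because $a\oplus b=\top$. By X2, a product of elements other than $\bot$ is not $\bot$, so $h=a\otimes b\ne\bot$. For every $c$, X4 gives
$$(c\otimes h)\oplus(c\otimes h)\le(c\otimes a)\oplus(c\otimes b)=c.$$
Let $g_k=a\otimes h\otimes\dots\otimes h$, with $k$ factors $h$. By induction, the $\oplus$-sum of $2^k$ copies of $g_k$ is at most $a$.

We prove more than (8): if $m$ and $m'$ are products of variables and $m\vdash_{T_S}m'$, then $m\le m'$ when the products are computed with $\otimes$.

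Take a derivation from $pm$ to $pm'$. Multiplying it by a suitable term, we may assume that all its coefficients and exponents are natural numbers. Choose $k$ so that $2^k$ is at least the sum of the coefficients of $p$. For a polynomial $P$, let $[P]$ be the $\oplus$-sum of the elements $g_k\otimes r$, where $r$ runs over the monomials of $P$, counted with multiplicity.

No step lowers $[P]$. For rules of the first kind this is monotonicity, and for the others it is the second case of X4. So $[pm]\le[pm']$. Moreover, $\bot<[p]\le a<\top$, so all partial sums of $[p]$ are below $\top$. The first case of X4 therefore gives $[pm]=m\otimes[p]$ and $[pm']=m'\otimes[p]$. By X2, $m\le m'$. This proves (c).

For minimality, consider the extension built from $K(T_S)$, and suppose that $\mathrm{Pl}(A|B)\le\mathrm{Pl}(A'|B')$ holds in it. If $\mathrm{Pl}(A\cap B)=\bot$, then $\mathrm{Pl}(A|B)=\bot$ in every arithmetic extension. Otherwise
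$$\mathrm{Pl}(A\cap B)\,\mathrm{Pl}(B')\ \vdash_{T_S}\ \mathrm{Pl}(A'\cap B')\,\mathrm{Pl}(B),$$
and both sides are products of variables. So the corresponding inequality holds in $D_0$. Using X3 and cancelling $\mathrm{Pl}(B)\otimes\mathrm{Pl}(B')$ gives $\mathrm{Pl}(A|B)\le\mathrm{Pl}(A'|B')$ in $D_0$, which was the domain of an arbitrary arithmetic extension.

Finally, the argument shows that (a) holds exactly when disjoint sets of plausibility $\bot$ always have a union of plausibility $\bot$, and (8) holds. For finite $D$, the set $T_S$ has $O(|D|^3)$ rules, and (8) takes at most $|D|^2$ runs of the test. ∎

### 3.5 COMPARISON TO EARLIER WORK

Darwiche and Ginsberg [1992] and Weydert [1994] postulate an addition and a multiplication together. Halpern [2001] does the same, with the laws imposed only on arguments that arise from events, and verifies them for the families listed in the introduction. Theorem 3.1 starts from the addition alone. Its extensions are algebraic in Halpern's sense, so his Theorem 4.5 gives the semi-graphoid properties for them.

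Kraft, Pratt and Seidenberg [1959] and Scott [1964] characterize the finite orders that agree with a probability measure, and Fritz and Leifer [2015] carry this over to plausibility measures on test spaces. Our use of linear duality comes from this tradition. Their conditions allow every common summand to be cancelled, which is unsound for ranking functions and possibility measures. L3 and L4 describe the cancellation that survives in general.

The closest algebraic work is that of Fritz [2020; 2021] on preordered semirings. The construction in Lemma 3.5 is standard and can be found there, as can observation (1) and the idea of differentiating at a point where two values tie. Theorem 7.15 of [Fritz 2020] produces, under a growth assumption, a nonzero $p$ with $px\le py$ when $x$ is *strictly* below $y$ under every monotone homomorphism to the nonnegative reals and to the tropical reals. The sequel adds strict conditions on derivations. These results cover arbitrary polynomials but leave ties undecided. Theorem 3.9 covers only linear forms, but it decides every case. That is essential here, since additivity itself is a system of ties.

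Our rules can be read as transitions of a continuous Petri net, and the term "trap" comes from that theory. The pruning in Stage 5(a), the two closures, and the small moves that enlarge supports are adapted from the reachability analysis of Fraca and Haddad [2015]. Their problem has no multiplier $p$.

## 4 APPLICATIONS

### 4.1 ELICITED COMPARISONS

A user will rarely supply a whole plausibility measure. Theorem 3.5 of Friedman and Halpern starts instead from an ordering of the worlds. We can start from arbitrary comparisons of events, and reason about them without listing all events.

**Corollary 4.1:** *Let $W$ be finite, and let $\Gamma$ be a list of constraints $\mathrm{Pl}(A_k)\le\mathrm{Pl}(B_k)$ with $B_k\ne\emptyset$. Consider the measures that satisfy $\Gamma$, give no world plausibility $\bot$, and have an arithmetic extension. One of them makes only those comparisons between events that all of them make. Whether a given comparison holds in it is decidable in time polynomial in $|W|$ and the length of $\Gamma$.*

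**Proof:** Take $V=W$, and let $T$ consist of the rules $(0,w)$ and $(e_{A_k},e_{B_k})$. The measure $A\mapsto e_A/e_W$ in $K(T)$ is in the class, by Theorem 3.1. It places $A$ at or below $B$ exactly when $e_A\vdash_Te_B$. By Theorem 3.1(c) and Lemma 3.5, every measure in the class then does so too. Theorem 3.9 gives the algorithm. ∎

### 4.2 UNRESTRICTED DISTRIBUTIVITY

If Theorem 3.8 of Friedman and Halpern is read with no proviso in X4, it holds for a much smaller class of measures.

**Corollary 4.2:** *$S$ has an arithmetic extension in which $\otimes$ distributes over $\oplus$ everywhere if and only if, for all $A$ and $B$, $\mathrm{Pl}(A\cup B)$ is the least upper bound of $\mathrm{Pl}(A)$ and $\mathrm{Pl}(B)$ in $D$.*

**Proof:** Unrestricted distributivity gives $d\oplus d=d\otimes(\top\oplus\top)=d$. So if $d$ is an upper bound of $\mathrm{Pl}(A)$ and $\mathrm{Pl}(B)$, then
$$\mathrm{Pl}(A\cup B)=\mathrm{Pl}(A)\oplus\mathrm{Pl}(B\setminus A)\le d\oplus d=d.$$

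Conversely, assume the condition on least upper bounds, and let $T$ be $T_S$ together with the rule $(2\top,\top)$. Each set $\{d\in V:d\le d'\}$ is closed backward. By (2), Pl is additive in $K(T)$. There $1+1\le1$, so the addition constructed in the proof of Theorem 3.1 never overflows. ∎

The first half of the proof does not use associativity. So under this reading the same condition is exact whether or not $\oplus$ is required to be associative.

### 4.3 COMPARATIVE PROBABILITY

A *comparative probability* [Fine 1973] is a total preorder $\preceq$ on events, with $\emptyset$ least and $\emptyset\prec W$, such that
$$X\preceq Y\iff X\cup Z\preceq Y\cup Z\qquad\text{whenever }Z\cap(X\cup Y)=\emptyset.$$
It defines a plausibility measure whose values are the equivalence classes. Friedman and Halpern [1995, Section 3.1] ask whether the addition of these values must be associative, as Fine claimed. Halpern [1999] refuted the analogous claim for multiplication.

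The answer is no, so a comparative probability need not be additive in any ordered monoid. We use the pattern of eight sets from footnote 4 of Friedman and Halpern. As in Halpern's counterexample, we start from a probability measure with carefully chosen ties.

**Proposition 4.3:** *There is a comparative probability on 81 worlds for which no associative operation determines decomposition.*

**Proof:** Let $W=\{0,1,2\}^4$, $A_k=\{w:w_k=1\}$ and $B_k=\{w:w_k=2\}$. Identify events with their indicator vectors. Let $\Pr_0$ be the product measure for which $(\Pr_0(A_k),\Pr_0(B_k))$ equals $(.1,.2)$, $(.3,.4)$, $(.2,.4)$, $(.1,.6)$ for $k=1,2,3,4$. Among the twelve events $A_k$, $B_k$, $A_k\cup B_k$ there are exactly six ties, given by
$$\begin{aligned}
r_1&=A_1-A_4, & r_2&=B_1-A_3, & r_3&=B_2-B_3,\\
r_4&=A_2-A_1-B_1,\quad & r_5&=A_3+B_3-B_4,\quad & r_6&=A_4+B_4-A_2-B_2.
\end{aligned}$$
The eight indicators are linearly independent. Comparing coefficients shows that $\sum c_ir_i=0$ only if all six $c_i$ are equal.

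Call a vector *ternary* if its entries are in $\{0,1,-1\}$. A vector $v$ in the span $R$ of the $r_i$ has the form $v(w)=\sum_kf_k(w_k)$ with $f_k(0)=0$. If $v$ is ternary, then so is each $f_k$, and each of the values $1$ and $-1$ is taken by at most one $f_k$. Thus $v=X-Y$, where $X$ and $Y$ are each empty or one of the twelve events. Since $\Pr_0(v)=0$, we conclude that $v$ is $0$ or some $\pm r_i$.

Perturb $\Pr_0$ within the annihilator of $R$, avoiding finitely many proper subspaces. We get a strictly positive measure $\Pr$ that vanishes on no ternary vectors except $0$ and the $\pm r_i$. Let $\mathcal C$ be the set of ternary $v\ne-r_6$ with $\Pr(v)\ge0$. Put $X\preceq Y$ if $Y-X\in\mathcal C$.

All the axioms are clear except transitivity. That could fail only if $v+v'=-r_6$ for some $v,v'\in\mathcal C$. Both would be nonzero and have $\Pr$-value $0$, so both would be of the form $\pm r_i$. Then $v+v'+r_6=0$ would be a relation among at most three of the $r_i$, nontrivial because its coefficients have odd sum. There is no such relation.

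The ties $r_1,\dots,r_5$ survive, while $A_2\cup B_2\prec A_4\cup B_4$. With $a=\mathrm{Pl}(A_1)$, $b=\mathrm{Pl}(B_1)$ and $c=\mathrm{Pl}(B_2)$, any $\oplus$ that determines decomposition therefore has
$$(a\oplus b)\oplus c=\mathrm{Pl}(A_2\cup B_2)<\mathrm{Pl}(A_4\cup B_4)=a\oplus(b\oplus c).\qquad∎$$

## 5 DISCUSSION

We have shown that whether a plausibility measure supports the arithmetic of conditioning can be read off from its addition. Associativity is not enough. Four further laws are necessary and sufficient, and their consequences can be computed efficiently.

Some nearby questions remain open. We have not characterized the measures that extend when X4 is kept but $\oplus$ may be nonassociative, or when distributivity is required only on arguments that arise from events. Example 2.2 shows that some condition is needed in both cases. Our semifields are partially ordered, and we do not know which laws guarantee a totally ordered one. Finally, our test compares unconditional plausibilities. Comparing conditional plausibilities in the minimal extension involves products of forms, and we leave its complexity open.
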